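# The dimension reduction technique needs exponentially large coefficients on some facets of the asymmetric traveling salesman polytope

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Carr's dimension reduction technique proves that an inequality defines a facet by descending through a chain of faces. For clique trees he cuts out these faces with nonnegativity and two-city subtour constraints. This paper asks whether simple inequalities suffice for every facet of the asymmetric traveling salesman polytope, and shows that they do not. For all large $n$, the polytope on $n$ vertices has a facet on which every chain cut out by those two kinds of constraints falls short of the dimension by $\Omega(n^2)$. It also has a facet on which every full-length chain cut out by integer inequalities uses a coefficient of size $2^{\Omega(n^2)}$. The obstruction is the quotient of the integer lattice of the facet by the lattice generated by its tours. Every finite abelian group of order at most $2^{\varepsilon n^2}$ occurs as this quotient, for some fixed $\varepsilon>0$.

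## 1 Introduction

Let $P_n$ be the asymmetric traveling salesman polytope, the convex hull of the incidence vectors of the tours in the complete digraph on $n\ge3$ vertices. Its dimension is $n^2-3n+1$. Carr [1] proved that clique trees with at least two handles define facets of $P_n$ by a method he called the dimension reduction technique.

A *run* of this technique on a face $F$ is a chain of faces
$$F=F_0\supsetneq F_1\supsetneq\dots\supsetneq F_k\neq\emptyset .$$
Stage $i$ of the run consists of:

(i) an inequality $a_ix\le b_i$ with integer coefficients, valid for $F_{i-1}$, such that $F_i=\{x\in F_{i-1}\mid a_ix=b_i\}$;

(ii) a tour $x_i\in F_{i-1}$ whose *slack* $b_i-a_ix_i$ is positive.

The run proves that $\dim F\ge k$. It is *complete* if $k=\dim F$.

Complete runs always exist if arbitrary inequalities are allowed. The technique is useful when the inequalities are simple. Once the clique tree equation has been imposed, the stages in [1] use only $x_{ij}\ge0$ and $x_{ij}+x_{ji}\le1$. Carr closes by suggesting that the method is nearly sure to succeed with enough patience, and that a computer might find such proofs. This leads to a question.

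*Does every facet of $P_n$ have a complete run using only these two kinds of inequalities, or at least only inequalities with small coefficients?*

The answer comes from a finite group. For a nonempty face $F$, let $L(F)$ be the lattice generated by the differences of the tours in $F$. Let $\Lambda(F)$ be the lattice of all integer vectors in the linear span of $L(F)$. The *tour group* of $F$ is
$$G(F)=\Lambda(F)/L(F).$$

Two theorems are proved. The coefficients of an inequality always mean those of its arc variables, and logarithms are to base 2.

**THEOREM 1:** *There is a constant $K$ such that the following hold for every finite abelian group $A$.*

*(a) If $n\ge K\sqrt{\log(2|A|)}$, then $P_n$ has a facet $F$ with $G(F)\cong A$, defined by an inequality with integer coefficients of absolute value at most $n^2$.*

*(b) If $n\ge K\log(2|A|)$, the same holds with coefficients of absolute value at most $16$.*

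**THEOREM 2:** *There is an $\varepsilon>0$ such that, for all large $n$, the polytope $P_n$ has*

*(a) a facet $F$ on which every run using only nonnegativity and two-city subtour constraints has at most $\dim F-\varepsilon n^2$ stages;*

*(b) a facet on which every complete run uses a coefficient of absolute value at least $2^{\varepsilon n^2}$.*

*These facets themselves have integer coefficients of absolute value at most $n^2$. If $\varepsilon n^2$ is replaced by $\varepsilon n$ in (a) and (b), they can be chosen with coefficients of absolute value at most $16$.*

The order of the loss in (a) is best possible, since $\dim F<n^2$. The exponent in (b) is best possible up to a factor $O(\log n)$, as section 2.2 shows.

Billera and Sarangarajan [2] showed that every 0/1 polytope is affinely equivalent to a face of some $P_n$. This does not settle the question, because a run on a facet is free to avoid a difficult face. The difficulty has to be placed in the facet itself.

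## 2 Background for the proof

### 2.1 dimension reduction modulo a prime

For a prime $p$, let $r_p(F)$ be the dimension of $G(F)/pG(F)$ over $\mathbb Z/p$.

**LEMMA 3:** *In any run on $F$, at most $\dim F-r_p(F)$ stages have a slack that is not divisible by $p$.*

**PROOF:** Let $\dim_pF$ be the dimension of the space obtained by reducing the vectors of $L(F)$ modulo $p$. The lattice $\Lambda(F)$ is a direct summand of the lattice of all integer arc vectors. Its reduction is therefore $\Lambda(F)/p\Lambda(F)$, which has dimension $\dim F$. The quotient of this space by the reduction of $L(F)$ is $G(F)/pG(F)$. Hence $\dim_pF=\dim F-r_p(F)$.

The functional $a_i$ vanishes on $L(F_i)$. For a tour $y\in F_i$, its value on $y-x_i\in L(F_{i-1})$ is the slack of stage $i$. If $p$ does not divide this slack, then $\dim_pF_i<\dim_pF_{i-1}$. No stage increases $\dim_p$, so the lemma follows. ∎

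In [1] a run may also stop at a face $F_k$ whose dimension is already known. This only moves the obstruction. If $k+\dim F_k=\dim F$ and no slack is divisible by $p$, the same argument gives $r_p(F_k)\ge r_p(F)$.

### 2.2 upper bounds

The order of $G(F)$ divides every maximal minor of a matrix formed by $\dim F$ independent differences of tours in $F$. Each difference has length at most $\sqrt{2n}$. Hadamard's inequality gives $|G(F)|\le(2n)^{n^2/2}$.

By Cramer's rule, the facets of $P_n$ have defining inequalities with integer coefficients of size $n^{O(n^2)}$. Every facet of a face is its intersection with a facet of $P_n$. So every nonempty face has a complete run with coefficients of that size.

### 2.3 outline of proof

Three kinds of objects are used: ordering systems, saving graphs and sum systems. Each has an abelian group given by generators and relations.

The first part of the proof turns an ordering system into a face of $P_n$. The rank of its group is the codimension of the face, and the torsion subgroup is the tour group. The second part turns a saving graph into an ordering system with the same group. The third part does the same for a sum system and a saving graph, fitting quadratically many equations on linearly many nodes. The fourth part writes down a sum system with group $\mathbb Z\oplus A$.

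The plan of presenting $A$ by repeated doubling and then identifying nodes follows Newman's construction of small simplicial complexes with prescribed torsion [3]. He credits the doubling step to Speyer. In a simplicial complex one may choose which triangles are faces. Here the relations must be exactly the tight cases of a valid inequality, and most of the work goes into arranging this.

# Part I: from ordering systems to faces

## 3 the inequalities under investigation

An *ordering system* consists of $M\ge2$ indices, a positive integer $b$, and nonnegative integer costs $c(i,j)$ for $i\ne j$. It must satisfy
$$c(i,j)+c(j,i)=b,\qquad c(i,j)+c(j,k)+c(k,i)\ge b$$
for distinct indices. Thus $c/b$ lies in the 3-cycle relaxation of the linear ordering polytope [4]. A directed cycle of indices is *tight* if its cost is $b$.

The group $\Gamma(c)$ has generators $\beta$ and $\gamma(i,j)$, with the following relations:

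- $\gamma(i,j)=0$ whenever $c(i,j)=0$;
- $\gamma(C)=\beta$ for each tight cycle $C$ of length 2 or 3, where $\gamma(C)$ is the sum over the arcs of $C$.

A cycle of length $k\ge3$ is the sum of $k-2$ triangles minus $k-3$ cycles of length 2. So every cycle costs at least $b$, and $\gamma(C)=\beta$ holds for tight cycles of every length.

### 3.1 a comb with one-way teeth

Let $N=M+15$ and $n\ge4M+32$. Take a handle $H$ and $M+N$ disjoint teeth, each with one vertex in $H$ and one outside $H$. The number of teeth is odd.

Of these, $M$ are *one-way teeth* $\{u_i,v_i\}$ with $u_i\in H$, and $N$ are *ordinary teeth*. Let $U$ and $V$ be the sets of the $u_i$ and of the $v_i$. Place the vertices that are in no tooth so that they include some $z\in H$ and some $z'\notin H$. An arc *crosses* if exactly one of its ends is in $H$.

The arcs fall into seven classes:

- the arcs inside ordinary teeth;
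- the *special* arcs $(u_i,v_j)$, including those with $i=j$;
- the *back* arcs $(v_i,u_i)$;
- the *exits*, with tail in $U$ and head outside $V$;
- the *entries*, with head in $V$ and tail outside $U$;
- the *connectors*, which are the remaining arcs that cross;
- the *idle* arcs, which are the remaining arcs that do not cross.

For a tour $x$, let $d(x)$ be the number of its exits and connectors, plus the number of ordinary teeth in which it uses no arc. This is an affine function of $x$. The inequality to be studied is
$$b\,d(x)+\sum_{i\ne j}c(i,j)\,x_{u_iv_j}\ \ge\ b. \tag{1}$$
Its coefficients are integers between $-b$ and $b$.

To see that (1) is valid, suppose $d(x)=0$. There are no exits, so the special arcs of $x$ define a permutation of the indices. If this were the identity, $x$ would have no entries and no back arcs. It would then cross exactly $M+N$ times, which is impossible because $M+N$ is odd. So the permutation has a nontrivial cycle, and that cycle costs at least $b$.

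Call a tour *tight* if it satisfies (1) with equality. A tight tour is of one of two kinds:

- $d(x)=1$, and $c(i,j)=0$ for every arc $(u_i,v_j)$ with $i\ne j$ that it uses;
- $d(x)=0$, and its permutation has exactly one nontrivial cycle, which is tight.

Let $\Lambda$ be the lattice of integer arc vectors whose in-sum and out-sum are zero at every vertex. Its rank is $\dim P_n$.

**PROPOSITION 4:** *The face $F$ defined by (1) is nonempty, and $\Lambda/L(F)\cong\Gamma(c)$. In particular, if $\Gamma(c)\cong\mathbb Z\oplus A$ with $A$ finite, then $F$ is a facet and $G(F)\cong A$.*

### 3.2 how tours are built

A *plan* is a partition of the vertices into directed paths, possibly single vertices, with three properties:

- an arc leaves each $u_i$ and an arc enters each $v_i$;
- equally many arcs leave and enter $H$;
- some ordinary tooth is a whole path.

In a plan, the number of paths leading out of $H$ equals the number leading into $H$, and it is positive. Arrange these paths alternately around a cycle. Put every other path into a gap on the side containing its two ends. The arcs that join consecutive paths are idle. So every plan extends to a tour by idle arcs.

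A plan will be specified by listing a few arcs, and sometimes by declaring one ordinary tooth unused. The rest is filled in as follows. The arc $(u_i,v_i)$ is added whenever no listed arc leaves $u_i$. An ordinary tooth that meets a listed arc is traversed in the direction that extends this arc to a path. Each remaining ordinary tooth, apart from the unused one, is traversed in a direction that we may choose.

In every case below, at least $M+10$ teeth are left to be directed and at most $M+7$ other arcs cross. The total number of crossing arcs is always $M+N\pm1$, which is even. So the directions can be chosen to give a plan, even if one of them is prescribed.

The following tours will be needed:

- $x^0$: list nothing and leave one tooth unused. This tour is tight.
- $x^*$: list $(u_1,z),(z,v_1)$ and leave one tooth unused. Here $d=2$.
- $x^{ij}$, for $i\ne j$: list $(u_i,v_j),(u_j,z),(z',v_i)$. Here $d=1$.
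- $x^C$, for a cycle $C$ of length 2 or 3: list $(u_i,v_j)$ for all $(i,j)\in C$, and the back arc of one index on $C$. Here $d=0$.

### 3.3 main body of first part of proof

Let $B$ be any abelian group. Let $w$ assign a weight in $B$ to each arc, and suppose that all tight tours have the same total weight. We will determine $w$, without ever dividing by an integer. We may replace $w(s,t)$ by $w(s,t)-f(s)-g(t)$ for any functions $f,g$, since this does not change $w$ on $\Lambda$.

#### 3.3.1 beginning phase

Let $(s,t)$ be an idle arc in $H\setminus\{z\}$, and put
$$\kappa(s,t)=w(s,z)+w(z,t)-w(s,t).$$
Choose $p,p'\in H$ in two ordinary teeth that contain neither $s$ nor $t$. List $(s,t),(p,z),(z,p')$ and leave another tooth unused. The resulting tour is tight, and it stays tight when $z$ is moved to lie between $s$ and $t$. Hence $\kappa(s,t)=\kappa(p,p')$. Any two idle arcs in $H\setminus\{z\}$ allow a common choice of $p,p'$, so $\kappa$ is constant.

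On $H\setminus\{z\}$ take $f(s)=w(s,z)$ and $g(t)=w(z,t)-\kappa$. Take $f(z)=\kappa$ and $g(z)=0$. This makes $w$ zero on the idle arcs in $H$. The same argument with $z'$ makes it zero on the idle arcs outside $H$. A tour built from a plan now has the weight of that plan.

Some freedom remains. Outside $H$ we may add a constant to $f$ and subtract it from $g$, and we use this to make $w(v_1,u_1)=0$. The values $g(v_i)$ and $f(u_i)$ affect no idle arc and no back arc. We choose them so that
$$w(z,v_i)=w(u_i,v_i)=0\quad\text{for all } i.$$

#### 3.3.2 middle phase

Let $C$ be the cycle of length 2 on indices $1$ and $i$. The tour $x^C$ is tight, and its plan may use either of the two back arcs with no other change. So every back arc has weight zero.

Next let $e$ be a connector and $T$ an ordinary tooth disjoint from it. List $e$, and direct $T$ so that it crosses in the direction opposite to $e$. This plan gives a tight tour. Deleting both $e$ and the arc of $T$ leaves another plan that gives a tight tour. So the weights of these two arcs sum to zero.

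Any two connectors miss a common ordinary tooth, and the connectors $(z,z')$ and $(z',z)$ miss every tooth. Consequently there are $\theta^+,\theta^-\in B$ such that the weights are as follows.

| | leaving $H$ | entering $H$ |
|---|---|---|
| connector | $\theta^+$ | $\theta^-$ |
| arc of an ordinary tooth | $-\theta^-$ | $-\theta^+$ |

#### 3.3.3 ending phase

Consider a plan that uses every ordinary tooth. Among its other arcs, let $k$ be the number leaving $H$ minus the number entering $H$. The total weight $W_k$ of its ordinary teeth depends only on $k$, and
$$W_{M+1}=W_{M-1}+\theta^--\theta^+ .$$
Listing one connector that enters $H$ shows that tight tours have weight $\theta^-+W_{M-1}$.

Fix $i$. Call an exit $(u_i,t)$ and an entry $(s,v_i)$ *compatible* if $s$ and $t$ are distinct and do not lie in a common tooth. List such a pair. If $s$ and $t$ are both in $H$ or both outside $H$, also list $(v_i,u_i)$. The resulting tour is tight. It has $k=M+1$ when $s\in H$ and $t\notin H$, and $k=M-1$ otherwise. Therefore
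$$w(u_i,t)+w(s,v_i)=\begin{cases}\theta^+&\text{if } s\in H,\ t\notin H,\\ \theta^-&\text{otherwise.}\end{cases}$$

Any two entries into $v_i$ are compatible with a common exit having $t\in H$. So all of them have the weight of $(z,v_i)$, which is zero. Every exit is compatible with an entry having $s\notin H$, so every exit has weight $\theta^-$. The first case now gives $\theta^+=\theta^-$. Call this element $\theta$.

#### 3.3.4 evaluation of results

Define an affine map with values in $\Gamma(c)$ by
$$\Phi(x)=(d(x)-1)\beta+\sum_{i\ne j}x_{u_iv_j}\,\gamma(i,j),$$
and let $\Phi_0:\Lambda\to\Gamma(c)$ be its linear part. By section 3.1, $\Phi$ vanishes on tight tours, so $L(F)\subseteq\ker\Phi_0$. Also $\Phi_0(x^*-x^0)=\beta$ and $\Phi_0(x^{ij}-x^0)=\gamma(i,j)$, so $\Phi_0$ is onto.

The three phases show that the normalized $w$ is the linear part of
$$d(x)\,\theta+\sum_{i\ne j}x_{u_iv_j}\,w(u_i,v_j).$$
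Compare $x^0$ with those tours $x^{ij}$ and $x^C$ that are tight. This shows that the assignment $\beta\mapsto\theta$, $\gamma(i,j)\mapsto w(u_i,v_j)$ respects the relations of $\Gamma(c)$. Hence the restriction of $w$ to $\Lambda$ factors through $\Phi_0$.

Now take $B=\Lambda/L(F)$. Since $\Lambda$ is a direct summand of the lattice of integer arc vectors, the quotient map $\Lambda\to B$ extends to a weight function $w$ on the arcs. This function is constant on tight tours. So the quotient map factors through $\Phi_0$, which means that $\ker\Phi_0\subseteq L(F)$.

Thus $\Lambda/L(F)\cong\Gamma(c)$. The rank of this group is the codimension of $F$, and its torsion subgroup is $\Lambda(F)/L(F)$. This proves Proposition 4. ∎

# Part II: from saving graphs to ordering systems

## 4 saving graphs

An ordering system has a cost for every pair of indices. This part allows us to specify only the pairs we need.

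A *saving graph* is a digraph $D$ without loops, parallel arcs or opposite arcs, together with a positive integer $h$ and integer *savings* $0<s(e)\le h$ on its arcs. Every directed triangle must have total saving at most $2h$. An arc is *heavy* if its saving is $h$. A directed triangle is *full* if its saving is $2h$.

The group $\Gamma(D)$ has generators $\omega$ and $\sigma(e)$, one for each arc $e$. Its relations are $\sigma(e)=\omega$ for heavy arcs and $\sigma(\Delta)=2\omega$ for full triangles $\Delta$.

**PROPOSITION 5:** *For every saving graph $D$ with $\nu$ nodes there is an ordering system with $M=4\nu+10$, $b=4h$ and $\Gamma(c)\cong\Gamma(D)$.*

### 4.1 the costs

First enlarge $D$. Add a directed cycle on five new nodes, one of which is called $r$. For each old node $i$, add a new node $i'$ and the arcs $(i,i')$ and $(i',r)$. Make all new arcs heavy. No directed triangle is created, so the group is unchanged. Write $s_{ij}$ for the saving of $(i,j)$, with $s_{ij}=0$ if there is no such arc.

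Each node gives two indices, $i$ and $\bar i$. For $i\ne j$ put
$$c(i,j)=2h-s_{ij}+s_{ji},\qquad c(i,\bar j)=s_{ji},\qquad c(\bar i,\bar j)=c(i,\bar i)=2h. \tag{2}$$
The remaining costs are fixed by requiring opposite costs to sum to $4h$. With all savings zero, (2) would be a multiple of the familiar half-integral point that violates a fence inequality of [4].

All costs are nonnegative. The zero costs are exactly the $c(i,\bar j)$ with $i\neq j$ and $s_{ji}=0$. The directed triangles have the following costs, where $i,j,k$ are distinct.

| | triangle | cost |
|---|---|---|
| 1 | $i\to\bar k\to\bar i\to i$ | $4h+s_{ki}$ |
| 2 | $i\to k\to\bar i\to i$ | $4h+s_{ki}$ |
| 3 | $i\to k\to\bar j\to i$ | $6h-s_{ji}-s_{ik}+s_{ki}+s_{jk}$ |
| 4 | $i\to j\to k\to i$ | $6h-(s_{ij}+s_{jk}+s_{ki})+(s_{ji}+s_{kj}+s_{ik})$ |
| 5 | $i\to k\to\bar k\to i$ | $8h-s_{ik}$ |
| 6 | any other with at least two bars | at least $5h$ |

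Every cost in the table is at least $4h$, so $c$ is an ordering system.

Call two heavy arcs $(j,i),(i,k)$ a *heavy pair* if $(j,k)$ is not an arc. Types 1 and 2 are tight exactly when $s_{ki}=0$. Type 3 is tight exactly when $(j,i),(i,k)$ is a heavy pair. Every full triangle of $D$ is a tight triangle of type 4. Any other tight triangle of type 4 consists of a heavy pair and a pair of nonadjacent nodes. Types 5 and 6 are never tight.

### 4.2 evaluation of results

In $\Gamma(c)$ put $\tau_i=\gamma(\bar i,i)$ and $\sigma_{ik}=\gamma(k,\bar i)$. Then $\sigma_{ik}=0$ unless $(i,k)$ is an arc. When $s_{ki}=0$, types 1 and 2 give
$$\gamma(\bar k,\bar i)=\beta-\tau_i,\qquad \gamma(i,k)=\beta-\tau_i-\sigma_{ik}. \tag{3}$$

If $i$ and $k$ are nonadjacent, the first equation applies in both directions, and so $\tau_i+\tau_k=\beta$. The graph of nonadjacent pairs contains a cycle of length 5, namely the complement of the added cycle. It is connected, because every other node is nonadjacent to four nodes of that cycle. Hence all $\tau_i$ equal one element $\tau$, and $\beta=2\tau$.

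For each pair of nodes, (3) applies in at least one direction. So $\gamma$ is given by the formulas (2), with $\tau$ in place of $2h$ and $\sigma$ in place of $s$. Conversely, these formulas satisfy the relations for zero costs, cycles of length 2, and types 1 and 2 identically.

It follows that $\Gamma(c)$ is generated by $\tau$ and the $\sigma(e)$, subject only to the relations of types 3 and 4. These are
$$\sigma(\Delta)=\tau\ \text{ for full triangles},\qquad \sigma(e)+\sigma(e')=\tau\ \text{ for heavy pairs}.$$

The heavy pairs on the added cycle force its five arcs to have a common value $\omega$, with $\tau=2\omega$. Further heavy pairs give the value $\omega$ to each arc $(i',r)$, then to each $(i,i')$, and then to each old heavy arc $(j,i)$. Once all heavy arcs have value $\omega$ and $\tau=2\omega$, every heavy pair relation holds. What remains is the presentation of $\Gamma(D)$. This proves Proposition 5. ∎

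# Part III: from sum systems to saving graphs

## 5 sum systems

A *sum system* is a list of equations $y+y'=y''$. Each variable $y$ in the list has a positive integer *value* $|y|$, and these values satisfy the equations. The three places in an equation are called positions 0, 1 and 2.

The list consists of $R$ *rows* of at most $m$ equations each, followed by $\ell$ *loose* equations. The rows must satisfy two conditions:

(S1) In row $\delta$, for $1\le\delta\le R$, the values in positions 0, 1, 2 are $\delta^2,\delta^2,2\delta^2$.

(S2) A variable occurs in at most one row. There it occurs in only one position, and its consecutive occurrences are at most five equations apart.

The group of the system is generated by the variables, with the equations as relations.

**PROPOSITION 6:** *For every sum system with largest value $\mu$, there is a saving graph with $O(m+R+\ell)$ nodes, $h=2\mu$, and the same group.*

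### 5.1 the graph

Choose a variable $y^*$ of value $\mu$. Append the loose equation $y^*+y^*=y_{\rm top}$, where $y_{\rm top}$ is a new variable of value $h$. For each variable $y\ne y_{\rm top}$ that occurs in a loose equation, insert the *transfer* equations
$$y+0=y,\qquad 0+y=y$$
between the rows and the loose equations. Here $0$ is a constant of value zero. These additions do not change the group.

Each equation $E$ gets nodes $E_0,E_1,E_2$, with subscripts read modulo 3. The node $E_k$ is said to be in *layer* $k$. If $E$ is equation number $\xi$ of row $\delta$, put
$$E_k=(k,\ \xi+6k\delta),\qquad k=0,1,2 .$$
These nodes are *shared* among the rows, and there are at most $3(m+12R)$ of them. Each transfer or loose equation gets three new *private* nodes. So there are $O(m+R+\ell)$ nodes in all.

Placing triangles on arithmetic progressions in this way is the idea of Ruzsa and Szemerédi [5]. The use of squares to rule out unwanted progressions goes back to Behrend [6].

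There are three kinds of arcs.

**Sides.** Side $k$ of $E$ is the arc $(E_k,E_{k+1})$. If $E$ is $y+y'=y''$, its three sides have savings $h-|y|$, $h-|y'|$ and $|y''|$. They form a full triangle.

**Links and wires.** Suppose a variable is in position $k$ of $E$, and its next occurrence in position $k$ is in $E'$. Side $k$ then has the same saving $s$ in both equations, and $0<s<h$. Add the *link* $(E_{k+1},E'_k)$ with saving $h-s$. Add the heavy *wires* $(E'_k,E_k)$ and $(E'_{k+1},E_{k+1})$. A wire produced more than once is kept once.

The link lies in two full triangles:
$$E_k\to E_{k+1}\to E'_k\to E_k,\qquad E_{k+1}\to E'_k\to E'_{k+1}\to E_{k+1}. \tag{4}$$

### 5.2 needed facts about the arcs

Sides raise the layer by one, links lower it by one, and wires preserve it.

By (S2), no link joins equations from different rows. A link from a row equation to an equation outside the rows ends in a transfer equation of the same variable. So each equation outside the rows receives at most one link from a row.

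Put $(\lambda_0,\lambda_1,\lambda_2)=(6,6,-12)$. An arc between shared nodes changes the second coordinate as follows.

| arc | change |
|---|---|
| side $k$ in row $\delta$ | $\lambda_k\delta$ |
| link for position $k$ in row $\delta$ | $-\lambda_k\delta+j$, with $1\le j\le5$ |
| wire | $-j$, with $1\le j\le5$ |

So the ends of a side or link between shared nodes determine its row and its equations. No such link is opposite to a side, since the changes differ modulo 6. A side or link with a private end is also determined by its ends. It has no opposite arc, since a side with a private end stays within one equation and a link does not.

Order each layer by putting the shared nodes first, by coordinate, and then the private nodes, in the order of the list. Every wire goes backward in this order, so the wires contain no directed cycle. Hence the graph has no loops, parallel arcs or opposite arcs.

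### 5.3 determining the full triangles

The layer changes around a directed triangle sum to zero modulo 3. Three wires cannot form one, which leaves three cases.

**Three links.** There is one link for each position. Those for positions 0 and 1 have saving at most $\mu=h/2$, and the third has saving less than $h$. The total is less than $2h$.

**Three sides.** If a node is private, the triangle is that of its equation. Otherwise let side $k$ come from row $\delta_k$. The changes of coordinate give $\delta_0+\delta_1=2\delta_2$. By (S1), the saving is
$$2h-\delta_0^2-\delta_1^2+2\delta_2^2=2h-\tfrac12(\delta_0-\delta_1)^2 .$$
This is at most $2h$. Equality holds only when all three sides come from one row, and they then belong to one equation.

**A side, a link and a wire.** Let the link be $(E_{k+1},E'_k)$. The side goes from layer $k$ to layer $k+1$, and it either ends at $E_{k+1}$ or starts at $E'_k$. We show that it belongs to $E$ or $E'$ respectively, so that the triangle is one of those in (4).

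Suppose $E$ and $E'$ are in row $\delta$. Then the side comes from some row $\delta'$, and
$$\lambda_k(\delta'-\delta)+j-j'=0\quad\text{with } 1\le j,j'\le5 .$$
This forces $\delta'=\delta$. Within a row, each node belongs to at most one equation, and the claim follows.

Suppose instead that $E'$ has private nodes. The only side starting at $E'_k$ is that of $E'$. If $E$ has private nodes too, the only side ending at $E_{k+1}$ is that of $E$. If $E$ is in a row, a side ending at $E_{k+1}$ starts at a shared node, so the wire leads from $E'_k$ to that node. Since $E'$ receives only one link from a row, this wire is $(E'_k,E_k)$. So the side is again that of $E$.

We therefore have a saving graph. Its full triangles are exactly those of the equations and those in (4).

### 5.4 evaluation of results

For each side $e$, change generators by putting $\eta(e)=\omega-\sigma(e)$ in positions 0 and 1, and $\eta(e)=\sigma(e)$ in position 2. The triangle of an equation with sides $e_0,e_1,e_2$ then gives
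$$\eta(e_0)+\eta(e_1)=\eta(e_2).$$

The heavy arcs are the wires, the sides carrying $0$, and the side carrying $y_{\rm top}$. Their relations eliminate the wire generators, set $\eta=0$ on the sides carrying $0$, and eliminate $\omega$.

The two triangles (4) eliminate the generator of their link and equate $\eta$ on their two sides. This leaves one generator for each variable and each position in which it occurs. By (S2), a variable that occurs in more than one position has transfer equations, and these identify its generators. What remains is the presentation of the sum system. This proves Proposition 6. ∎

# Part IV: prescribing the group

## 6 a sum system with group $\mathbb Z\oplus A$

### 6.1 the base list

Write $A$ as a direct sum of cyclic groups $\mathbb Z/q$ with $q\ge2$. For each summand choose integers
$$1=k_0,\ k_1,\ \dots,\ k_l=q,\qquad k_{t+1}\in\{2k_t,\ 2k_t-1\},\qquad l=\lceil\log q\rceil .$$
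They are found by starting from $q$ and repeatedly halving and rounding up. If $A$ is trivial, use one summand with $q=l=1$.

Take two variables $o,o'$ common to all summands. For each summand take new variables $a_t,a'_t,e_t,f_t,g_t$ for $0\le t<l$, and let $a_l$ stand for $o$. For $t=0,\dots,l-1$ in turn, write the five equations
$$a_t+o'=e_t,\quad o+a'_t=e_t,\quad a_t+a'_t=f_t,\quad a_{t+1}+\rho_t=f_t,\quad o+a'_0=g_t .$$
Here $\rho_t$ stands for $o'$ if $k_{t+1}=2k_t$, and for $a'_0$ otherwise. Concatenate the lists of all the summands.

This *base list* has $Q$ equations, where $5\le Q\le10\log(2|A|)$. Each variable occurs in only one position, and its consecutive occurrences are at most five equations apart. The fifth equation of each step is included to make this true of $a'_0$.

Suppose we add the relations $o=o'=0$. The equations then say that $e_t=a'_t=a_t=k_ta_0$, $f_t=2a_t$, $g_t=a_0$, and finally $qa_0=0$. So the base list together with $o=o'=0$ presents $A$.

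### 6.2 cutting the list into rows

Choose $m\ge5$. Cut the base list into $R=\lceil Q/m\rceil$ rows of $m$ consecutive equations, the last row possibly being shorter. In row $\delta$, replace each variable $y$ by a copy $y^{(\delta)}$. Give this copy the value $\delta^2$ in position 0 or 1, and $2\delta^2$ in position 2. Then (S1) and (S2) hold.

Let $\iota_1$ stand for $o^{(1)}$, and take new variables $\iota_k$ of value $k$ for $2\le k\le4R-2$. Add the loose equations
$$\iota_k+\iota_1=\iota_{k+1}\quad(1\le k\le4R-3),\qquad \iota_1+o'^{(1)}=\iota_2 .$$
For each $y$ that occurs in both rows $\delta$ and $\delta+1$, also add
$$y^{(\delta)}+\iota_k=y^{(\delta+1)},$$
where $k\in\{2\delta+1,\,4\delta+2\}$ is the difference of the two values. Such a $y$ occurs among the last five equations of row $\delta$, so there are at most 15 of them for each $\delta$. Hence $\ell\le19R$. The largest value is $\mu=2R^2$.

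To compute the group, eliminate $\iota_k=k\iota_1$ and substitute
$$\hat y^{(\delta)}=y^{(\delta)}-|y^{(\delta)}|\,\iota_1 .$$
By definition $\hat o^{(1)}=0$. The row equations keep their form in the new generators. The remaining loose equations become $\hat o'^{(1)}=0$ and $\hat y^{(\delta)}=\hat y^{(\delta+1)}$.

Since $m\ge5$, the rows containing a given $y$ are consecutive, so all its copies are identified. The generator $\iota_1$ no longer occurs in any relation. The other generators are subject exactly to the base list with $o=o'=0$. So the group is $\mathbb Z\oplus A$.

### 6.3 proofs of the theorems

**PROOF OF THEOREM 1:** Apply Propositions 6, 5 and 4 in turn to the sum system just constructed. The ordering system has $M=O(m+R)$ and $b=4h=16R^2$. So for every $n\ge4M+32$, inequality (1) defines a facet of $P_n$ with tour group $A$. Its coefficients have absolute value at most $16R^2$.

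For (a), take $m=\max\{5,\lceil\sqrt Q\,\rceil\}$. Then $R\le m=O(\sqrt{\log(2|A|)})$. For a suitable constant $K$, the hypothesis gives both $n\ge4M+32$ and $n\ge4R$, so $16R^2\le n^2$.

For (b), take $m=Q$, so that $R=1$. ∎

**PROOF OF THEOREM 2:** Put $k=\lfloor(n/K)^2\rfloor-1$. Theorem 1(a) applies to every abelian group of order at most $2^k$.

For (a), take $A=(\mathbb Z/2)^k$. A tour with positive slack in a nonnegativity or two-city subtour constraint has slack 1. By Lemma 3 with $p=2$, a run using only these constraints has at most $\dim F-k$ stages.

For (b), use Bertrand's postulate to choose a prime $p$ with $2^{k-1}<p\le2^k$, and take $A=\mathbb Z/p$. By Lemma 3, some stage $i$ of any complete run has a slack divisible by $p$, and hence at least $p$. This slack equals $a_i(y-x_i)$ for any tour $y\in F_i$. The vector $y-x_i$ has at most $2n$ nonzero entries, each equal to $\pm1$. So $a_i$ has a coefficient of absolute value at least $p/(2n)$.

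Both statements follow for large $n$ with any $\varepsilon<1/K^2$. For the last assertion, repeat the argument with Theorem 1(b) and $k=\lfloor n/K\rfloor-1$. ∎

# Part V: conclusion

A complete run in which every slack is 1 proves more than a dimension formula. By Lemma 3, it also proves that the tours generate the whole lattice of the face. Some facets of $P_n$ lack this property, so no search for such a run can succeed on them. Theorem 2(b) shows that, for large $n$, also admitting all subtour, comb and clique tree inequalities as stages does not make the technique complete. None of this affects the clique tree theorem of Fischetti [7] and Carr [1].

Lattices generated by the vertices of combinatorial polytopes have been studied in other settings. Lovász [8] determined the matching lattice. Abdi, Cornuéjols, Liu and Silina [9] found integral bases in certain faces of the polytope of strongly connected orientations. Their induction crosses a facet by adding a vertex of slack 1, which is the mechanism behind Lemma 3. Qu and Lee [10] study the arithmetic of facets of a different family of polytopes.

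Two questions remain. The largest order of a tour group of a facet of $P_n$ lies between $2^{\Omega(n^2)}$ and $2^{O(n^2\log n)}$, and this paper does not close that gap. The construction also relies on one-way teeth, so it does not treat the symmetric traveling salesman polytope.

## References

[1] B. Carr, "Using the dimension reduction technique to prove that clique trees define facets for the asymmetric traveling salesman polytope", *Management Sciences Research Report 608, Carnegie Mellon University* (1994)

[2] L. J. Billera and A. Sarangarajan, "All 0-1 polytopes are traveling salesman polytopes", *Combinatorica* 16 (1996) 175–188

[3] A. Newman, "Small simplicial complexes with prescribed torsion in homology", *Discrete and Computational Geometry* 62 (2019), arXiv:1707.09271

[4] M. Grötschel, M. Jünger and G. Reinelt, "Facets of the linear ordering polytope", *Mathematical Programming* 33 (1985) 43–60

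[5] I. Z. Ruzsa and E. Szemerédi, "Triple systems with no six points carrying three triangles", *Colloquia Mathematica Societatis János Bolyai* 18 (1978) 939–945

[6] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression", *Proceedings of the National Academy of Sciences* 32 (1946) 331–332

[7] M. Fischetti, "Clique tree inequalities define facets of the asymmetric traveling salesman polytope", *Discrete Applied Mathematics* 56 (1995) 9–18

[8] L. Lovász, "Matching structure and the matching lattice", *Journal of Combinatorial Theory, Series B* 43 (1987) 187–222

[9] A. Abdi, G. Cornuéjols, S. Liu and O. Silina, "Strongly connected orientations and integer lattices", arXiv:2410.13665 (2024)

[10] Y. Qu and J. Lee, "Arithmetic universality and integer decomposition in disjunctions of three staircase simplices", arXiv:2611.21345 (2026)
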